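# Envy Is the Hard Part: Tight Computational Limits on Decoupling Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoupling tree splits a population by sensitive attributes and trains one classifier per leaf. Ustun, Liu and Parkes (2019) search greedily for an accurate tree in which no group prefers the pooled classifier (*rationality*) or another group's classifier (*envy-freeness*). We determine how far this search can be improved for linear classifiers in fixed dimension, when leaves must contain a minimum number of examples.

If some rational, envy-free tree has training error $r$, dynamic programming finds a rational tree whose error and average envy are both at most $r$. Mixing it with the pooled classifier trades envy for error. We prove that, unless P = NP, no efficient algorithm improves this trade-off by any constant, even with arbitrary randomized classifiers at the leaves. The hard instances have a large constant dimension and one attribute with many values.

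When every group's feature distribution is at most $B$ times a common distribution on $\mathbb{R}^d$, we match the optimal error, with envy at most $\epsilon$ for each group, in time $2^{O((B/\epsilon)^d)}\mathrm{poly}(n)$. Under the Exponential Time Hypothesis, this exponent is optimal for every fixed $d\ge1$, even with binary attributes and groups of equal size.

## 1. Introduction

A clinical model may use a patient's hospital, sex and age group to decide which classifier to apply. Patients who supply this information can reasonably expect that withholding or misreporting it would not give their group more accurate predictions. Ustun et al. (2019) formalize these expectations as rationality and envy-freeness. Since small groups cannot support their own classifiers, they merge groups into the leaves of a tree, and ask for the best tree that meets both guarantees for every group.

Their procedure examines one greedy sequence of trees and has no guarantee of optimality. One might expect a better search to supply one. The usual obstacles are absent when the feature dimension is fixed and every combination of attributes appears in the data. The 0-1 loss can then be minimized in polynomial time, as can any objective that adds up over the leaves of a tree.

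Envy-freeness, however, links different branches. A classifier trained for one hospital may suit some patients of another hospital better than their own classifier does. Whether this happens depends on the attribute that each hospital splits on (see Figure 1).

| Group $(s_1,s_2,s_3)$ | Own split: $s_1$ | $s_2$ | $s_3$ | Neighbor's split: $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|---|---|---|
| $\pm(-,+,+)$ | 1 | 3 | 3 | 2 | <0 | <0 |
| $\pm(+,-,+)$ | 3 | 1 | 3 | <0 | 2 | <0 |
| $\pm(+,+,-)$ | 3 | 3 | 1 | <0 | <0 | 2 |
| $\pm(+,+,+)$ | 3 | 3 | 3 | <0 | <0 | <0 |

*Figure 1.* Gains over the pooled classifier for the groups of one hospital. Every split benefits all of them. Once a neighboring hospital splits, this hospital must also split, on a different attribute, or some group is envious. Appendix C realizes this table with thresholds on a single feature.

We show that such interactions set exact limits on efficient decoupling. Our contributions, for linear classifiers in fixed dimension and a minimum leaf size, are:

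- We determine the worst-case trade-off between error and average envy that is attainable in polynomial time, assuming P ≠ NP. The lower bound uses a large constant dimension and a many-valued attribute. It also applies to leaf classifiers that are nonlinear, randomized or trained jointly.
- We give an algorithm that matches the best envy-free tree and has envy at most $\epsilon$ for every group. Its running time depends on how much the groups' feature distributions overlap.
- We prove that the exponent in this running time is optimal in every fixed dimension under the Exponential Time Hypothesis (ETH). Exact decoupling is NP-hard already with one feature and binary attributes.

**Related Work** Zafar et al. (2017) introduced preference-based fairness for classification, and Dwork et al. (2018) studied decoupling for fixed groups. The tree problem is due to Ustun et al. (2019). Later work audits the same guarantees (Suriyakumar et al., 2023), lets individuals choose what to report (Joren et al., 2023), or learns the groups (Cai et al., 2025). Monteiro Paes et al. (2022) give statistical lower bounds for verifying gains from personalization, and Balcan et al. (2019) study the generalization of individual envy-freeness. We know of no earlier approximation guarantee or computational lower bound for the tree problem.

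The hardness results of Woodworth et al. (2017) and Kearns et al. (2018) for fair learning come from the hardness of agnostic learning, which is easy in our setting. Optimal decision trees are hard to find in general (Hyafil & Rivest, 1976), but dynamic programming over cells is efficient when the whole table of attribute values is given (Guijarro et al., 1999; see also Nijssen & Fromont, 2007). We use this dynamic program. Our main reduction borrows the long-code encoding and noisy pairs of Bellare et al. (1998) and Håstad (2001). Its new element is the use of envy as the consistency test between leaves.

## 2. Problem Statement

Each example has features in $\mathbb{R}^d$, a label in $\{\pm1\}$, and a group $z\in Z=Z_1\times\dots\times Z_m$, where $|Z_j|\ge2$. An instance consists of a training set, an evaluation set, and a minimum leaf size. There are $n$ examples in total, and every group appears in both sets, so $|Z|\le n$.

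We write $R_z(h)$ for the error of classifier $h$ on the evaluation examples of group $z$, and $\pi_z$ for that group's share of the evaluation set. **Unless stated otherwise, the evaluation set is the training set.** Our main lower bounds therefore owe nothing to estimation error.

**Trees** A *cell* is a set of groups obtained by fixing some of the attributes. A *tree* starts from the cell $Z$ and recursively splits cells on all values of a free attribute. As in the sample size requirement of Ustun et al. (2019, Section 4.1), every leaf must contain at least the minimum number of training examples. We assume that $Z$ itself does.

For each cell $v$, let $\hat h_v$ be a linear classifier (with intercept) that minimizes the 0-1 training loss on $v$. The pooled classifier is $\hat h_0=\hat h_Z$. The dimension $d$ is a constant, so these classifiers can be computed in polynomial time. We identify classifiers that agree on the data. Our lower bounds hold for every way of breaking ties.

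In a *decoupled tree*, leaf $v$ uses $h_v=\hat h_v$. In a *general tree*, $h_v$ may be any randomized classifier. We write $a(z)$ for the leaf containing $z$.

**Preference Guarantees** A tree is *$\epsilon$-rational* if $R_z(h_{a(z)})\le R_z(\hat h_0)+\epsilon$ for all $z$. It is *$\epsilon$-envy-free* if $R_z(h_{a(z)})\le R_z(h_v)+\epsilon$ for all $z$ and all leaves $v$. It is *$\epsilon$-feasible* if both hold, and we omit $\epsilon$ when it is zero. We measure a tree by

$$\mathrm{Risk}(T)=\sum_z\pi_zR_z(h_{a(z)}),\qquad \mathrm{Envy}(T)=\sum_z\pi_z\Big(R_z(h_{a(z)})-\min_vR_z(h_v)\Big).$$

Thus $\mathrm{Envy}(T)$ is the error that groups could avoid by misreporting. Let $\mathrm{OPT}$ be the smallest risk of a feasible decoupled tree. The one-leaf tree is always feasible.

**Overlap** Let $P_z$ be the distribution of features among the evaluation examples of group $z$, and let

$$B=\sum_x\max_zP_z(x).$$

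This is the smallest number for which some distribution $\mu$ satisfies $P_z\le B\mu$ for all $z$. It equals $1$ when all groups have the same feature distribution, and $|Z|$ when their supports are disjoint.

## 3. Trading Error for Envy

We start with what dynamic programming achieves when it ignores envy (see Appendix A for a proof).

**Proposition 1** *If $\mathrm{OPT}\le r$, one can find in polynomial time a rational decoupled tree with $\mathrm{Envy}\le\mathrm{Risk}\le r$. For every $p\in[0,1]\cap\mathbb{Q}$, one can also find a rational general tree with*

$$\mathrm{Risk}\le\frac{1-p}{2}+pr\qquad\text{and}\qquad\mathrm{Envy}\le pr.$$

The bound on envy uses only the fact that a group cannot avoid more errors than it suffers. Our main result shows that it is nevertheless optimal for every $r$ and $p$ (see Appendix B for a proof).

**Theorem 2** *For every $r\in(0,\frac12)$ and $\epsilon>0$, there are constants $d$ and $m$ such that it is NP-hard to distinguish the following cases, on instances with $d$ features and $m$ attributes, one of which may have many values.*

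***Yes.*** *Some feasible decoupled tree of depth two has $\mathrm{Risk}\le r$.*

***No.*** *Both of the following hold.*

*(a) For every general tree, there is a $p\in[0,1]$ such that*

$$\mathrm{Risk}\ge\frac{1-p}{2}+pr-\epsilon\qquad\text{and}\qquad\mathrm{Envy}\ge pr-\epsilon.$$

*(b) Every decoupled tree has $\mathrm{Risk}\ge\frac12-\epsilon$ or $\mathrm{Envy}\ge\mathrm{Risk}-\epsilon$.*

Assuming P ≠ NP, Theorem 2 has several consequences for polynomial-time algorithms on such instances:

- Envy-freeness can cost the entire benefit of decoupling. Even when a feasible tree has error 1%, no algorithm can always find an envy-free tree with error below 49%.
- Training the leaf classifiers jointly, as Zafar et al. (2017) do for fixed groups, does not improve on Proposition 1. Nor does enlarging the hypothesis class or giving up rationality.
- With decoupled training, only the endpoints of the trade-off can be guaranteed. An algorithm that always beats random guessing by a constant must sometimes return a tree in which misreporting would avoid almost all errors.

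## 4. Decoupling Groups that Overlap

The groups in Theorem 2 occupy many different parts of the feature space. When groups overlap, there are few substantially different classifiers, and we can guess which of them an optimal tree uses. This guess turns envy-freeness into a condition on single leaves.

**Algorithm 1** Decoupling with a Guessed Menu

1. Let $\mu(x)=\max_zP_z(x)/B$, and measure the distance between classifiers by $\mu(h\ne h')$.
2. Among the classifiers $\hat h_v$, choose a maximal set $C$ with pairwise distances above $\epsilon/(2B)$. Give each cell $v$ a representative $c(v)\in C$ within distance $\epsilon/(2B)$ of $\hat h_v$.
3. For each menu $M\subseteq C$, *allow* a cell $v$ if it is large enough, $c(v)\in M$, and every $z\in v$ satisfies
$$R_z(\hat h_v)\le R_z(\hat h_0)\qquad\text{and}\qquad R_z(\hat h_v)\le\min_{c\in M}R_z(c)+\epsilon/2.$$
Find a tree of smallest risk whose leaves are all allowed, if one exists.
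4. Return the best tree found.

**Theorem 3** *Fix $d$. For any evaluation set and any $\epsilon\in(0,1)$, Algorithm 1 returns a rational, $\epsilon$-envy-free decoupled tree with $\mathrm{Risk}\le\mathrm{OPT}$ in time $2^{O((B/\epsilon)^d)}\mathrm{poly}(n)$. Exhaustive search finds an optimal feasible decoupled tree in time $8^{|Z|}\mathrm{poly}(n)$.*

We prove Theorem 3 in Appendix A. The next result matches both exponents (see Appendix C for a proof).

**Theorem 4** *Fix $d\ge1$. Given a connected graph $G$ with $N$ vertices and maximum degree at most four, one can construct in polynomial time an instance and a tolerance $\epsilon>0$ such that:*

1. *All attributes are binary, all groups have the same size, and each leaf must contain at least four groups.*
2. *$|Z|\le32N$ and $(B/\epsilon)^d=O(N)$.*
3. *If $G$ is 3-colorable, then $\mathrm{OPT}$ is at least $2\epsilon$ below the risk of $\hat h_0$.*
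4. *Otherwise, every $\epsilon$-feasible decoupled tree assigns $\hat h_0$ to every group.*

*One may further require either that $B=1$, or that $\epsilon$ is a constant depending only on $d$.*

Deciding 3-colorability of these graphs is NP-hard (Garey et al., 1976). The reductions from 3SAT have linear size, so under ETH the problem has no $2^{o(N)}$-time algorithm (Impagliazzo et al., 2001). Theorem 4 therefore implies:

- With one feature, it is NP-hard to decide whether any feasible decoupled tree changes a single prediction.
- Under ETH, no algorithm finds an $\epsilon$-feasible decoupled tree with $\mathrm{Risk}\le\mathrm{OPT}+\epsilon$ in time $2^{o((B/\epsilon)^d)}\mathrm{poly}(n)$. This holds both for identical feature distributions and for a small constant tolerance.
- Under ETH, no algorithm does so in time $2^{o(|Z|)}\mathrm{poly}(n)$. As a function of the number of groups, exhaustive search is optimal up to the base of the exponent.

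Problem (3) of Ustun et al. (2019) has no explicit minimum leaf size, and evaluates preferences outside the training data. Our construction covers this version too.

**Remark 5** *Theorem 4 also holds with no minimum leaf size if the evaluation set may differ from the training set. In the case $B=1$, the two sets differ in only a constant number of labels per group.*

## 5. Discussion

The two preference guarantees have similar definitions but different computational costs. The best rational tree can be found exactly. For envy-freeness, overlap between groups permits arbitrarily good approximation, while without overlap an efficient algorithm cannot improve on Proposition 1 in the worst case.

The difficulty comes from requiring all groups in a leaf to share a classifier. Suppose that we take the tree of Proposition 1 and give each group its best classifier among the leaves. The result is rational, envy-free and at least as accurate on the evaluation set. However, the tree no longer describes the assignment, and each choice rests on the data of a single group.

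Our lower bounds concern worst-case instances, and do not conflict with the good performance of greedy decoupling on real datasets. We leave open whether the exact trade-off of Theorem 2 persists with only binary attributes, or in a dimension that does not depend on $r$ and $\epsilon$.

## A. Proofs of Proposition 1 and Theorem 3

Both results use the standard dynamic program.

**Lemma 6** *Given any set of allowed cells, one can find in polynomial time a decoupled tree of smallest risk whose leaves are all allowed, or report that none exists.*

**Proof.** There are $\prod_j(|Z_j|+1)\le|Z|^2$ cells. Process them in order of increasing size. The value of $v$ as a leaf is $\sum_{z\in v}\pi_zR_z(\hat h_v)$ if $v$ is allowed, and $\infty$ otherwise. The value of a split is the sum of the optimal values of its children. The optimal value of $v$ is the minimum over these options. ∎

**Proof of Proposition 1.** Allow the cells that are large enough and whose groups all satisfy rationality. Lemma 6 gives a rational tree with risk at most $\mathrm{OPT}$, and every tree has $\mathrm{Envy}\le\mathrm{Risk}$.

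Now let each leaf use $\hat h_v$ with probability $p$ and $\hat h_0$ otherwise. This preserves rationality and multiplies envy by $p$. The bound on risk follows because $\hat h_0$ is at least as accurate as the better constant classifier, whose risk is at most $\frac12$. ∎

**Proof of Theorem 3.** We use the packing lemma for halfspaces (Haussler, 1995; Matoušek, 1999, Section 5.3): under a finitely supported distribution on $\mathbb{R}^d$, any family of linear classifiers with pairwise distances above $t\in(0,1)$ has $O_d(t^{-d})$ members. Hence $|C|=O((B/\epsilon)^d)$, and Lemma 6 gives the running time.

Since $P_z\le B\mu$, every group $z$ and cell $v$ satisfy

$$|R_z(\hat h_v)-R_z(c(v))|\le\epsilon/2.\tag{1}$$

If $v$ and $v'$ are allowed under the same menu and $z\in v$, then $R_z(\hat h_v)\le R_z(c(v'))+\epsilon/2\le R_z(\hat h_{v'})+\epsilon$. Thus the output is $\epsilon$-envy-free, and it is rational by construction.

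Let $M$ be the set of representatives of the leaves of an optimal feasible tree. By feasibility and (1), all these leaves are allowed under $M$. The output therefore has risk at most $\mathrm{OPT}$.

For exhaustive search, we show by induction that a cell with $s$ groups supports at most $8^s/(8s)$ trees. This is clear for $s=1$. For $s\ge2$, a split into $k\ge2$ children with $y=s/k$ groups each yields at most $8^s/(8y)^k$ trees, and $(8y)^k\ge16k^2y^2=16s^2$. There are at most $s$ possible splits, so the total is at most $1+8^s/(16s)\le8^s/(8s)$. ∎

## B. Proof of Theorem 2

It suffices to treat $r\in\mathbb{Q}$ and to show $\mathrm{Risk}\le r+\epsilon$ in the Yes case. Indeed, we may assume $\epsilon<r$, and then apply this version with tolerance $\epsilon/4$ and a parameter in $[r-\epsilon/2,\,r-\epsilon/4]\cap\mathbb{Q}$.

Put $\lambda=\frac12-r$. Choose positive $\kappa,\eta\in\mathbb{Q}$ with

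$$\kappa\le\frac{\epsilon}{12},\qquad\frac{\sqrt\eta}{2\lambda}\le\frac\epsilon2,\qquad\frac{4\eta}{\epsilon^2}+\frac{2\eta}{\lambda\epsilon}\le\frac\epsilon2.\tag{2}$$

### B.1. Label Cover

An instance of Label Cover is a simple biregular bipartite graph on $U\cup W$, with a map $\psi_{uw}:[K]\to[L]$ on each edge, where $L\ge2$. A labeling gives each $u\in U$ a label $b(u)\in[K]$ and each $w\in W$ a label $j(w)\in[L]$. It satisfies the edge $uw$ if $\psi_{uw}(b(u))=j(w)$. Let $D$ be the degree of the vertices in $U$.

For every $\eta>0$, there are constants $D,K,L$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form). We add a mixing property by a standard product step (cf. Moshkovitz, 2014).

**Lemma 7** *This hardness persists under the following requirement. For every $F:U\to[0,1]$, the average $\bar F(w)$ of $F$ over the neighbors of $w$ satisfies $\mathbb{E}_w(\bar F(w)-\mathbb{E}F)^2\le\eta$.*

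**Proof.** Let $\ell=\lceil1/\eta\rceil$. Replace $U$ by $U^\ell$ and $W$ by $[\ell]\times W$. Join $(u_1,\dots,u_\ell)$ to $(i,w)$ when $u_i$ is adjacent to $w$. Labels on the left are $\ell$-tuples, and this edge applies $\psi_{u_iw}$ to the $i$th entry. The new graph is simple and biregular, and its left degree and label sets have constant size.

Satisfiability is preserved. Fixing $i$ and all coordinates other than $u_i$ gives a copy of the original instance, so the bound $\eta$ is also preserved.

The functions $\mathbb{E}[F\mid u_i]-\mathbb{E}F$ are projections of $F-\mathbb{E}F$ onto orthogonal subspaces, so their variances sum to at most $1$. By Jensen's inequality and biregularity, the mean squared deviation of $\bar F$ is at most the average of these variances, which is at most $1/\ell$. ∎

### B.2. Construction

**Features** Number the pairs $(w,\zeta)\in W\times\{\pm1\}^L$ by distinct positive integers. Map the pair with number $x$ to $\phi(w,\zeta)=(x,x^2,\dots,x^d)$, where $d=D2^L$. The points with a given $w$ form *block $w$*.

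Any labeling of these points with at most $d/2$ negatives is a linear classifier. If $J$ is the set of numbers of the negative points, the labeling is the sign of $\prod_{x'\in J}\big((x-x')^2-\frac14\big)$.

**Core distribution** Draw an example as follows.

1. Choose $u\in U$ and $i\in[D]$ uniformly. Let $w$ be the $i$th neighbor of $u$.
2. Choose $s\in\{\pm1\}^L$ uniformly. Obtain $s'$ by flipping each coordinate independently with probability $2r$.
3. Identify the triples $(i,s,s')$ with the integers modulo $D4^L$. Choose an independent uniform *mask* $(\tau,\nu)\in\{\pm1\}^K\times\mathbb{Z}_{D4^L}$.
4. The group has $m=K+2$ attributes: the *site* $(u,\tau,\nu)$, the *code* $\nu+(i,s,s')$, and the bits $t_b=\tau_b\,s_{\psi_{uw}(b)}$ for $b\in[K]$.
5. Let $\xi$ be $s$ or $s'$ with equal probability. Choose $y\in\{\pm1\}$ uniformly, and output features $\phi(w,y\xi)$ with label $y$.

The site and code together determine $(w,s,s')$. Because of the mask, the code and bits are jointly independent of $(u,i,s,s')$.

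**Dataset** Let $q_z$ be the core probability of group $z$. We add three light layers to the core distribution. They break ties and make every group nonempty.

- The *tilt* gives group $z$ additional weight $\kappa q_z$, distributed as in step 5 with $\xi=s$.
- The *background* gives it weight $\kappa q_z/2$, spread evenly over all feature points with label $+1$.
- The *padding* gives every $z\in Z$ weight $\kappa/|Z|$ at one fixed feature point, divided evenly between the two labels.

Clearing denominators gives a dataset of polynomial size. All sites have the same size. We set the minimum leaf size to half of it.

**Possible leaves** Each bit $t_b$ halves each site exactly. Fixing the site and two bits leaves less than half of the site, since all groups are nonempty. Fixing the site and the code leaves at most a quarter. Hence every leaf is of one of two kinds:

- A *neutral* leaf does not fix the site, or fixes only the site. Under the core distribution, conditional on such a leaf and on $w$, each of $s$ and $s'$ is uniform.
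- An *active* leaf fixes a site $(u,\tau,\nu)$ and one bit $t_b$. In each block $w$ adjacent to $u$, it imposes the condition $s_j=\sigma$, where $j=\psi_{uw}(b)$ and $\sigma=\tau_bt_b$.

Leaves are disjoint, so a site contains at most two active leaves, and they use the same $b$.

**Lemma 8** *The pooled classifier is the constant $+1$. The classifier $\hat h_v$ of an active leaf predicts $\sigma\zeta_j$ at $\phi(w,\zeta)$ for each block $w$ adjacent to $u$, and $+1$ on all other blocks.*

**Proof.** Call the positive weight minus the negative weight at a point its *net weight*. The padding never contributes to it. In the whole dataset, the core and the tilt have net weight zero everywhere, so the background makes $+1$ the strict majority at every point.

In an active leaf, normalize the core weight to one. In an adjacent block, the coordinates of $\xi$ other than $j$ are uniform and independent of $\xi_j$. Moreover, $\mathbb{E}[\sigma\xi_j]$ equals $1-2r=2\lambda$ in the core and $1$ in the tilt. The net weight at $\phi(w,\zeta)$ is therefore

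$$\frac{(2\lambda+\kappa)\,\sigma\zeta_j}{D2^L}+\frac{\kappa/2}{|W|2^L}.$$

This has sign $\sigma\zeta_j$ because $|W|\ge D$. In other blocks only the background contributes. Thus the stated classifier follows the strict majority at every point. It has $D2^{L-1}=d/2$ negative points, so it is linear. ∎

**Reduction to the core** Let $\mathrm{Best}=\mathrm{Risk}-\mathrm{Envy}=\sum_z\pi_z\min_vR_z(h_v)$. A superscript $\circ$ denotes a quantity computed for the same tree and classifiers under the core distribution.

The added layers have total weight $\omega\le3\kappa$. They increase the error weight of any classifier on a group by at most the weight added to that group. Hence $(1+\omega)\mathrm{Risk}$ lies between $\mathrm{Risk}^\circ$ and $\mathrm{Risk}^\circ+\omega$, and the same holds for $\mathrm{Best}$. It follows that

$$|\mathrm{Risk}-\mathrm{Risk}^\circ|\le3\kappa,\qquad|\mathrm{Best}-\mathrm{Best}^\circ|\le3\kappa.\tag{3}$$

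### B.3. The Yes Case

Take a labeling that satisfies every edge. Split first on the site, and then split site $(u,\tau,\nu)$ on $t_{b(u)}$.

Groups with $q_z=0$ contain only padding and are indifferent between all classifiers. Consider any other group, with parameters $(w,s,s')$, and put $j=j(w)$. By Lemma 8, its own classifier equals $s_j\zeta_j$ on block $w$. On this block, every leaf classifier and the pooled classifier takes one of three forms. Their error weights on the group, divided by $q_z$, are:

| Form on block $w$ | Core, if $s_j=s'_j$ | Core, if $s_j\ne s'_j$ | Tilt |
|---|---|---|---|
| $s_j\zeta_j$ | $0$ | $1/2$ | $0$ |
| $+1$ | $1/2$ | $1/2$ | $\kappa/2$ |
| $-s_j\zeta_j$ | $1$ | $1/2$ | $\kappa$ |

All classifiers make the same error on the padding. All leaf classifiers have the same number of negative points, so they make the same error on the background. This proves envy-freeness.

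That background error is at most $\kappa/4$ in the units of the table, which is less than the error of the pooled classifier on the tilt. This proves rationality.

Finally, $\mathrm{Risk}^\circ=\frac12\mathbb{P}(s_j\ne s'_j)=r$, so (3) gives $\mathrm{Risk}\le r+\epsilon$.

### B.4. The No Case

Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Fix a general tree. Let $h_v(x)\in[-1,1]$ denote the expected prediction of leaf $v$.

Fix a block $w$, which we suppress from some of the notation, and define

$$g_v(\zeta)=\frac{h_v(\phi(w,\zeta))-h_v(\phi(w,-\zeta))}{2},\qquad A_v=\frac{g_v(s)+g_v(s')}{2}\in[-1,1].$$

The core error of $h_v$ on a group with parameters $(w,s,s')$ is $(1-A_v)/2$. The function $g_v$ is odd, so $\mathbb{E}[A_v\mid w]=0$ for every $v$. If $v$ is neutral, the mean remains zero when we also condition on membership in $v$.

Let $\Lambda_w$ be the set of active leaves whose vertex $u$ is adjacent to $w$. Each $v\in\Lambda_w$ imposes a condition $s_{j_v}=\sigma_v$ in this block. Let $M$ be twice the number of masks times the degree of $w$. Conditional on $w$, each leaf in $\Lambda_w$ has core probability $1/M$. Put

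$$\mu_w=\frac{|\Lambda_w|}{M}\le1,\qquad\rho_w=\max_{j\in[L]}\frac{|\{v\in\Lambda_w:j_v=j\}|}{M}.$$

**Few leaves use the same coordinate** Label each $w$ by a coordinate attaining $\rho_w$. Choose one uniform mask $(\tau,\nu)$. Label each $u$ by the index $b$ used by the active leaves at site $(u,\tau,\nu)$, or arbitrarily if there are none. Since each site has at most two active leaves, the expected fraction of satisfied edges at $w$ is at least $\rho_w$. Hence

$$\mathbb{E}_w\rho_w\le\eta.\tag{4}$$

**Risk** For $v\in\Lambda_w$, let $\beta_v$ be the mean of $g_v$ on $\{\zeta:\zeta_{j_v}=\sigma_v\}$. By oddness, its mean on the complement is $-\beta_v$. Conditional on $w$ and on membership in $v$, the mean of $g_v(s)$ is $\beta_v$ and the mean of $g_v(s')$ is $(1-4r)\beta_v$. The conditional mean of $A_v$ is therefore $2\lambda\beta_v$. Writing $\bar\beta_w=\frac1M\sum_{v\in\Lambda_w}\beta_v$ and $\beta=\mathbb{E}_w\bar\beta_w\le1$, we obtain

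$$\mathrm{Risk}^\circ=\tfrac12-\lambda\beta.\tag{5}$$

**Misreporting** A group can look for a leaf whose condition holds for both $s$ and $s'$. For $v\in\Lambda_w$, let $I_v$ indicate the event $s_{j_v}=s'_{j_v}=\sigma_v$. All expectations in this step are conditional on $w$.

We have $\mathbb{E}I_v=\lambda$. Given $I_v=1$, each of $s$ and $s'$ is uniform on $\{\zeta:\zeta_{j_v}=\sigma_v\}$. Thus $\mathbb{E}[I_vA_v]=\lambda\beta_v$.

Let $S=\frac1{\lambda M}\sum_{v\in\Lambda_w}I_v$, so that $\mathbb{E}S=\mu_w$. Indicators with different coordinates are independent, and at most $\rho_wM^2$ ordered pairs of leaves share a coordinate. Hence $\mathrm{Var}(S)\le\rho_w/\lambda^2$.

Let $A^*=\max_vA_v$, with the maximum over all leaves, and let $v_0$ be any fixed leaf. Since $|A^*|\le1$,

$$\frac1{\lambda M}\sum_{v\in\Lambda_w}I_vA_v+(1-\mu_w)A_{v_0}\le(S+1-\mu_w)A^*\le A^*+|S-\mu_w|.$$

Taking expectations gives $\bar\beta_w\le\mathbb{E}A^*+\sqrt{\rho_w}/\lambda$. Averaging over $w$, with (4) and Jensen's inequality, gives

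$$\mathrm{Best}^\circ\le\frac12-\frac\beta2+\frac{\sqrt\eta}{2\lambda}.\tag{6}$$

**Proof of (a).** By (2), (5) and (6), $\mathrm{Envy}^\circ\ge r\beta-\epsilon/2$. Take $p=\max(\beta,0)$. Then (5) gives $\mathrm{Risk}^\circ\ge\frac{1-p}2+pr$. Since envy is nonnegative, $\mathrm{Envy}^\circ\ge pr-\epsilon/2$ also holds when $\beta<0$. Now apply (3).

**Proof of (b).** Suppose that the tree is decoupled. Lemma 8 gives $\beta_v=1$ for every $v\in\Lambda_w$, so $\beta=\mathbb{E}_w\mu_w$. If $\beta\le\epsilon$, then (3) and (5) give $\mathrm{Risk}\ge\frac12-\epsilon$.

Suppose that $\beta>\epsilon$. Let $F(u)$ be the core probability of lying in an active leaf, conditional on $u$. Then $\bar F(w)=\mu_w$ and $\mathbb{E}F=\beta$. By Lemma 7 and Chebyshev's inequality, at most a $4\eta/\epsilon^2$ fraction of the blocks have $\mu_w<\epsilon/2$.

In any other block, the leaves in $\Lambda_w$ use $k\ge\mu_w/\rho_w\ge\epsilon/(2\rho_w)$ distinct coordinates. A group with $I_v=1$ has zero core error under $\hat h_v$. The probability that no $I_v$ equals $1$ is at most

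$$(1-\lambda)^k\le\frac1{\lambda k}\le\frac{2\rho_w}{\lambda\epsilon}.$$

By (4) and (2), $\mathrm{Best}^\circ\le4\eta/\epsilon^2+2\eta/(\lambda\epsilon)\le\epsilon/2$. Then (3) gives $\mathrm{Risk}-\mathrm{Envy}\le\epsilon$. ∎

## C. Proofs of Theorem 4 and Remark 5

### C.1. Construction

**Groups** Let $\ell\ge1$ be the smallest integer with $2^{\ell-1}\ge N$. A group consists of $\ell$ *address bits* and three *local bits* $s\in\{\pm1\}^3$. Give the vertices distinct addresses of even parity, and call all other addresses *idle*. Since $2^\ell<4N$, we have $|Z|\le32N$, and more than a quarter of the groups belong to vertices. We call $a\in[3]$ the *minority coordinate* of $s$ if $s_a$ differs from both other entries.

**Positions** Let $q=\lceil N^{1/d}\rceil$, and give each vertex $u$ a distinct vector $(u_1,\dots,u_d)\in[q]^d$. Greedily assign tags $\chi(u)\in[17]$ so that vertices at distance at most two have different tags. The set of *positions* is

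$$\{\mathrm{default}\}\ \cup\ \big([q]\times[17]\times[3]\times\{\pm1\}\big)\ \cup\ \{\pm1\}^3.$$

We identify it with $\{0,\dots,Q\}$, where $Q=102q+8$. The last eight positions are used only for Remark 5.

The feature points are the origin and the points $te_j$ for $t\in[Q]$ and $j\in[d]$. For $\theta\in\{0,\dots,Q\}^d$, consider the linear classifier

$$\mathrm{sign}\Big(\sum_j\frac{x_j}{\theta_j+1/2}-1\Big).$$

It is negative at the origin, and positive at $te_j$ exactly when $t>\theta_j$. Every linear classifier that is negative at the origin agrees with one of these on the feature points, because its negative region is convex.

Let $\theta^0$ have the default position on every axis. Let $\theta^{u,a,\sigma}$ have position $(u_j,\chi(u),a,\sigma)$ on axis $j$.

**Scores** Put $H=3d+4$. Each group $z$ has a score $f_{z,j}$ for each position on axis $j$. Every group gives score $H$ to the default position. A group $z=(u,s)$ at a vertex also gives:

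- score $H+1$ to $(u_j,\chi(u),a,s_a)$ if $a$ is the minority coordinate of $s$;
- score $H+3$ to $(u_j,\chi(u),a,s_a)$ for every other $a$;
- score $H+2$ to both positions $(u'_j,\chi(u'),a,\pm1)$ if $u'$ is a neighbor of $u$ and $a$ is the minority coordinate of $s$.

All other scores are zero. The tags ensure that these rules concern distinct positions. Let $F_z(\theta)=\sum_jf_{z,j}(\theta_j)$.

**Dataset** Choose $k\in\{1,Q\}$. For group $z$ and point $te_j$, put $c=f_{z,j}(t-1)-f_{z,j}(t)$ and $A=\max(3H,k|c|)$. Place $A+kc$ positive and $A-kc$ negative examples at this point.

On each axis at most 13 scores are nonzero, and all scores lie in $[0,3H]$. These bounds will also hold in Section C.3. The group therefore has at most $6HdQ+156Hdk\le162HdQ$ examples so far. Add negative examples at the origin until it has $n_0=400HdQ$ examples, and set the minimum leaf size to $4n_0$.

More than half of each group lies at the origin, so every $\hat h_v$ is negative there. Raising $\theta_j$ from $t-1$ to $t$ adds $2kc$ errors. Hence

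$$R_z(\theta)=\mathrm{const}_z-\gamma\,\frac{F_z(\theta)}{d},\qquad\text{where }\gamma=\frac{2kd}{n_0}=\frac{k}{200HQ}.\tag{7}$$

Set $\epsilon=\gamma/8$. Each group has between $6H$ and $6Hk$ examples at each point other than the origin, and at most $n_0-6HdQ$ at the origin. Thus

$$B\le1+\frac{6HdQ(k-1)}{n_0}\le k,$$

and $(B/\epsilon)^d\le(1600HQ)^d=O(N)$. The choice $k=1$ gives $B=1$, and the choice $k=Q$ gives $\epsilon=1/(1600H)$. This proves parts 1 and 2 and the last sentence of the theorem.

### C.2. Feasible Trees

Call a cell *active* if it fixes the address of a vertex $u$ and exactly one local bit $s_a=\sigma$.

**Lemma 9** *An active cell has classifier $\theta^{u,a,\sigma}$. Every other cell with at least four groups has classifier $\theta^0$. In particular, $\hat h_0=\theta^0$.*

**Proof.** By (7), the classifier of a cell takes a position of highest average score on each axis. The default has average $H$. A position with a nonzero score for at most half of the cell's groups has average at most $(H+3)/2<H$.

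This applies to every non-default position in a cell with a free address bit, since half of its addresses have odd parity and are idle. It also applies to cells at an idle address, and to the cell containing all eight groups of a vertex.

In an active cell, all four groups give $(u_j,\chi(u),a,\sigma)$ a score above $H$. Every other non-default position has a nonzero score for at most two of them. ∎

Consider a group $z=(u,s)$ and a vertex $u''$ that is neither $u$ nor a neighbor of $u$. Among $u$ and its neighbors, at most one vertex shares the tag of $u''$, and its vector differs from that of $u''$ in some coordinate. Thus $z$ gives $\theta^{u'',a,\sigma}$ score zero on some axis, and

$$F_z(\theta^{u'',a,\sigma})\le(d-1)(H+3)<dH.\tag{8}$$

For the classifiers of $u$ and its neighbors, $F_z/d$ is the score listed in Section C.1. Subtracting $H$ gives Figure 1.

**Proof of part 3.** Take a proper coloring with colors in $[3]$. Split on all address bits, and then split each vertex on the local bit given by its color.

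Idle groups receive $\theta^0$, which is their best option. A group at a vertex receives a classifier with $F_z/d\ge H+1$. By (8) and the definition of the scores, the only other classifiers in the tree with $F_z/d>H$ belong to neighbors whose color is the group's minority coordinate. These have $F_z/d=H+2$. If such a neighbor exists, the group's own vertex has a different color, so its own classifier has $F_z/d=H+3$.

The tree is therefore feasible. By (7), more than a quarter of the groups gain at least $\gamma$ over $\hat h_0$. The risk falls by at least $\gamma/4=2\epsilon$.

**Proof of part 4.** Suppose that an $\epsilon$-feasible decoupled tree has an active leaf. Two active leaves at the same vertex use the same local bit, since otherwise they would intersect. Color each vertex that has an active leaf by this bit.

Let $u$ have color $a$, and let $u'$ be a neighbor. A group at $u'$ with minority coordinate $a$ gives the classifier of an active leaf of $u$ the value $F_z/d=H+2$. By Lemma 9, its own classifier has value at most $H+1$, unless its leaf is active with a color other than $a$. A shortfall of one means envy $\gamma>\epsilon$. Hence $u'$ is colored, and its color differs from $a$.

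Since $G$ is connected, this yields a proper 3-coloring. If $G$ has none, the tree has no active leaf, and Lemma 9 shows that every group receives $\hat h_0$. ∎

### C.3. Removing the Minimum Leaf Size

Use the dataset above for evaluation. Build the training set in the same way, except that every group with local bits $s$ also gives score $3H$ to the position $s\in\{\pm1\}^3$ on every axis. For $k=1$, this changes at most $6Hd$ labels per group.

In a cell that fixes at most one local bit, each new position has average training score at most $3H/4<H$. Such a cell has at least four groups and keeps the classifier given by Lemma 9.

In a cell that fixes two or three local bits, some new position has average training score at least $3H/2>H+3$. Its classifier therefore uses a new position on every axis. This classifier has evaluation score zero for every group, so it violates rationality by $H\gamma>\epsilon$.

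Thus every leaf of an $\epsilon$-feasible tree fixes at most one local bit, and the proofs of parts 3 and 4 apply unchanged. ∎
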